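\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{center}
{\Large\bf The order of the largest risk improvement after selection from two bivariate normal populations with concordant means under LINEX loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two bivariate normal populations have a common known positive definite covariance matrix with correlation $\rho$. The one with the larger $X$-observation is selected, and its $Y$-mean is estimated under LINEX loss with a fixed parameter $a\ne0$. The truncation method of Arshad, Abdalghani and Meena improves the natural generalized Bayes estimator when $\rho<0$ and the means are concordant, that is, the $X$-means and the $Y$-means have the same order. We determine how much an estimator can gain at a point if it loses at no concordant point. For $\rho\ge0$ it can gain nothing. As $\rho\uparrow0$, at a fixed concordant point with distinct $X$-means, truncation gains $O(\rho^2)$. The largest gain has exact order $|\rho|^{1/2}$ among equivariant estimators, and exact order $\{\ln(1/|\rho|)\}^{-1/2}$ among all estimators. For fixed $\rho<0$, as both mean differences $\theta_x,\theta_y$ tend to infinity, the largest gain in either class is asymptotic to $2|a|(\sigma_{yy}/\theta_y+|\sigma_{xy}|/\theta_x)$. Each result consists of a lower bound on the risk and a matching construction.
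\end{abstract}

\section{Introduction.}

When a treatment is chosen because it did well in an experiment, the same data must usually also tell us how good it is. Often the choice rests on an inexpensive measurement, while the quantity to be reported is the mean of a second, correlated measurement. Estimation after selection from normal populations has a long history; see Dahiya (1974), Cohen and Sackrowitz (1982) and, for two-stage designs, Masihuddin and Misra (2022). Many results in this area exhibit an estimator that dominates a natural one. Here we ask how large such an improvement can be.

Let $(X_i,Y_i)$, $i=1,2$, be independent bivariate normal vectors with unknown means $(\theta_x^{(i)},\theta_y^{(i)})$. They have common known variances $\sigma_{xx},\sigma_{yy}$, covariance $\sigma_{xy}$ and correlation $\rho\in(-1,1)$. The first population is selected if $X_1>X_2$, and the second otherwise. Write $\psi_1,\psi_2$ for the indicators of these two events, $Y_{[2]}$ for the $Y$-observation of the selected population, and $Y_{[1]}$ for the other one. We estimate $\theta_y^S=\psi_1\theta_y^{(1)}+\psi_2\theta_y^{(2)}$ under the LINEX loss (see Zellner (1986))
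\[
L(\delta,\theta_y^S)=\ell\bigl(a(\delta-\theta_y^S)\bigr),\qquad \ell(x)=e^x-x-1,\qquad a\neq0 .
\]
The risk is denoted by $R(\theta,\delta)$.

The univariate LINEX problem was studied by Parsian and Farsipour (1999) and Misra and van der Meulen (2003). Mohammadi and Towhidi (2017) treated the bivariate problem under squared error loss. The work closest to ours is Arshad et al.\ (2019). They considered the generalized Bayes estimator
\[
\delta_{N,2}=Y_{[2]}-a\sigma_{yy}/2
\]
and the class $\mathcal Q_c$ of location equivariant, permutation invariant estimators. By the method of Brewster and Zidek (1974) they obtained a truncated version of $\delta_{N,2}$, which we call $\delta_T$. They also noted cases in which the method gives no improvement.

Their calculation is written in terms of $\theta_x=|\theta_x^{(1)}-\theta_x^{(2)}|$ and $\theta_y=|\theta_y^{(1)}-\theta_y^{(2)}|$, and takes the difference of the mean vectors to be $\pm(\theta_x,\theta_y)$. It therefore proves domination on the \emph{concordant} set
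\[
\Theta_C=\bigl\{\theta:(\theta_x^{(1)}-\theta_x^{(2)})(\theta_y^{(1)}-\theta_y^{(2)})\ge0\bigr\}.
\]
This restriction is needed; see Remark 1. To measure how far their result can be improved, define, for $\theta\in\Theta_C$,
\[
\Gamma_2(\theta)=\sup\bigl\{R(\theta,\delta_{N,2})-R(\theta,\delta):\ R(\cdot,\delta)\le R(\cdot,\delta_{N,2})\text{ on }\Theta_C\bigr\}.
\]
Let $\Gamma_1(\theta)$ be the same supremum over $\delta\in\mathcal Q_c$ only. By invariance, both depend on $\theta$ only through $(\theta_x,\theta_y)$. We know of no earlier determination of their size.

We show that $\Gamma_1=\Gamma_2=0$ for $\rho\ge0$. For $\rho<0$ we prove
\begin{equation}\label{main1}
\Gamma_j(\theta)\asymp\lambda_j+\sqrt{\lambda_j}\;\mu(\mu+\nu),\qquad
\lambda_1=|\rho|,\quad\lambda_2=\frac1{\ln(e/|\rho|)},
\end{equation}
where $\mu=\theta_x/\sqrt{2\sigma_{xx}}$ and $\nu=\theta_y/\sqrt{2\sigma_{yy}}$. This means that, for all $-1<\rho<0$ and $0\le\mu,\nu\le M$, the ratio of the two sides lies between positive constants depending only on $a\sqrt{\sigma_{yy}}$ and $M$. For fixed $a$ and a fixed covariance matrix with $\rho<0$, we also prove
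\begin{equation}\label{main2}
\Gamma_j(\theta)=(2+o(1))\,|a|\left(\frac{\sigma_{yy}}{\theta_y}+\frac{|\sigma_{xy}|}{\theta_x}\right)
\quad\text{as }\min(\theta_x,\theta_y)\to\infty,\qquad j=1,2 .
\end{equation}
The gain of $\delta_T$ is $O(\rho^2)$ in the first regime, and exponentially small in $\min(\theta_x,\theta_y)^2$ in the second.

Several of our tools are classical. The bounds are quantitative forms of the method of Blyth (1951). The link between admissibility and recurrence is due to Brown (1971), with a lattice version in Johnstone (1984). Indeed, $\lambda_j$ is the order of the capacity of a point for a random walk on $\mathbb Z^j$ killed at rate $\rho^2$. Chi-square bounds on constrained risks were used by Brown and Low (1996). The proof of (\ref{main2}) uses a discrete analogue of the differential inequality of Hodges and Lehmann (1951); compare Bickel (1981) on a normal mean in a long interval. The constructions use unbiased estimates of risk differences, in the manner of Stein (1981).

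Section 2 gives a formula for the gain of an estimator. Lower bounds on the risk are proved in Section 3, and estimators attaining them are constructed in Section 4. In Section 5 these are compared with $\delta_T$. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function.

\section{Estimators of $\theta_y^S$ and Their Gains}

In this section we standardize the problem and compute risk differences. Put
\[
\alpha=a\sqrt{\sigma_{yy}/2},\quad\beta=|\alpha|,\quad r=|\rho|,\quad
U=\frac{X_1-X_2}{\sqrt{2\sigma_{xx}}},\quad V_i=\frac{Y_i}{\sqrt{2\sigma_{yy}}},
\]
\[
V=V_1-V_2,\qquad T=V_1+V_2,\qquad D=(\psi_1-\psi_2)V=\frac{Y_{[2]}-Y_{[1]}}{\sqrt{2\sigma_{yy}}}.
\]
Let $\mu,\nu_i,\nu$ be the means of $U,V_i,V$. The variables $U,V$ have unit variances and correlation $\rho$, and $T$ is independent of $(U,V)$. Concordance means $\mu\nu\ge0$. After relabelling the populations, a concordant point has $\mu,\nu\ge0$, as in (\ref{main1}). Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\alpha$, and also on $M$ in statements restricted by a bound $M$.

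The variable $X_1+X_2-(\sigma_{xy}/\sigma_{yy})(Y_1+Y_2)$ is independent of $Z=(U,V_1,V_2)$, and its mean is a free parameter. Fix this mean at its value at the point of interest, and average an estimator over this variable. By Jensen's inequality, the risk does not increase at any parameter with that mean. Hence, in computing $\Gamma_2$, we may use only estimators based on $Z$ and take $\theta=(\mu,\nu_1,\nu_2)$.

We write such an estimator as $\delta_{N,2}+g(Z)/a$ and call
\[
G_g(\theta)=R(\theta,\delta_{N,2})-R(\theta,\delta_{N,2}+g/a)
\]
the \emph{gain} of $g$. The class $\mathcal Q_c$ corresponds to functions $g$ of $(|U|,D)$. All estimators constructed below are permutation invariant, so their gains need to be checked only for $\mu,\nu\ge0$.

Let $p_\theta$ be the density of $Z$, and put
\[
b_1=(\rho\alpha,\alpha,0),\qquad b_2=(-\rho\alpha,0,\alpha),\qquad
q_\theta=\psi_1p_{\theta+b_1}+\psi_2p_{\theta+b_2}.
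\]

\begin{lemma}\label{gain}
If the risk at $\theta$ is finite, then
\begin{equation}\label{G}
G_g(\theta)=\int\{g\,p_\theta-(e^g-1)q_\theta\}
=\sum_{i=1}^2\bigl\{E_\theta[\psi_ig]-E_{\theta+b_i}[\psi_i(e^g-1)]\bigr\}.
\end{equation}
In particular, $G_g$ is concave in $g$. If $G_g(\theta)\ge0$, then $\int|g|p_\theta+\int|e^g-1|q_\theta\le C$.
\end{lemma}

\begin{proof}
On $\{\psi_i=1\}$ the variable $\xi=a(\delta_{N,2}-\theta_y^S)$ equals $\xi_i=2\alpha(V_i-\nu_i)-\alpha^2$. We have $\xi_i\sim N(-\alpha^2,2\alpha^2)$ and $\operatorname{Cov}(Z,\xi_i)=b_i$, so $e^{\xi_i}p_\theta=p_{\theta+b_i}$. Since $|x|\le\ell(x)+1$, a finite risk makes $g$ and $e^{\xi+g}$ integrable. Now (\ref{G}) follows from $\ell(\xi)-\ell(\xi+g)=g-e^\xi(e^g-1)$. If $G_g(\theta)\ge0$, then $E\ell(\xi+g)\le E\ell(\xi_1)+E\ell(\xi_2)=2\alpha^2$, which gives the last claim.
\end{proof}

For equivariant estimators, (\ref{G}) also holds in the \emph{reduced model}. There $Z=(U,V)$, $\theta=(\mu,\nu)$ and $b_1=-b_2=(\rho\alpha,\alpha)$. For $\rho<0$ we shall often use
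\begin{equation}\label{cond}
U\mid V,T\ \sim\ N(\mu+r\nu-rV,\ 1-r^2).
\end{equation}
This conditional law is unchanged when $\theta$ is replaced by $\theta+b_i$.

In the present notation, Theorem 3 of Arshad et al.\ (2019) leaves $\delta_{N,2}$ unchanged for $\rho\ge0$. For $\rho<0$ it gives the estimator $\delta_T$ with
\begin{equation}\label{gT}
g_T=\alpha(\alpha/2-D)\,\mathbf 1\bigl\{\alpha/2-D\text{ lies between }0\text{ and }r(|U|+r\alpha/2)\bigr\}.
\end{equation}

\begin{remark}
Take the discordant means $(\mu,\nu)=(t,-rt/2)$ and let $t\to\infty$. The event in (\ref{gT}) has probability tending to one, and $|g_T|\to\infty$ in probability. Hence the risk of $\delta_T$ tends to infinity, while that of $\delta_{N,2}$ stays bounded.
\end{remark}

\section{Some Lower Bounds on the Risk}

In this section we bound $\Gamma_j$ from above. We work in the reduced model when $j=1$, and with $Z=(U,V_1,V_2)$ when $j=2$. Write $[\theta]$ for the unit mass at $\theta$. For a finite measure $\Pi$ put
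\[
p_\Pi=\int p_\theta\,d\Pi,\qquad q_\Pi=\int q_\theta\,d\Pi,\qquad
\mathcal I(\Pi)=\int\frac{(p_\Pi-q_\Pi)^2}{q_\Pi}.
\]
The inequality $(\sum x_n)^2/\sum y_n\le\sum x_n^2/y_n$ shows that $\mathcal I$ is subadditive. We need two lemmas.

\begin{lemma}\label{bayes}
Suppose $G_g\ge0$ on $\Theta_C$, and let $\Pi\ge[\theta]$ be a finite measure on $\Theta_C$. Then $G_g(\theta)\le\mathcal I(\Pi)$.
\end{lemma}

\begin{proof}
For $p,q>0$ and real $x$,
\begin{equation}\label{K}
px-q(e^x-1)\le\mathcal K(p,q):=p\ln(p/q)-p+q\le(p-q)^2/q .
\end{equation}
Apply this to $G_g(\theta)\le\int G_g\,d\Pi=\int\{gp_\Pi-(e^g-1)q_\Pi\}$. The use of Fubini's theorem is justified by Lemma \ref{gain}.
\end{proof}

\begin{lemma}\label{priors}
(i) Let $-1/2\le\rho<0$, and let $\theta'$ have first coordinate $0$. There is a finite measure $\Pi\ge[\theta']$ on $\Theta_C$ with $\mathcal I(\Pi)\le C\lambda_j$.

(ii) Let $\rho\ge0$ and $j=2$. There are finite measures $\Pi\ge[0]$ on $\Theta_C$ with $\mathcal I(\Pi)$ arbitrarily small.
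\end{lemma}

\begin{proof}
For $j=1$ put $e_1=1$ and $e_2=-1$. For $j=2$ let $e_1,e_2$ be the unit vectors of $\mathbb Z^2$. For $0<s\le1/2$ and $n\in\mathbb Z^j$ define
\[
f_n=\frac1{1+s|n|}\quad(j=1),\qquad
f_n=\frac{\ln\{1+s^{-2}(1+|n|)^{-2}\}}{\ln(1+s^{-2})}\quad(j=2).
\]
Then $f_0=1$, neighbouring values have ratio at most $4$, and
\begin{equation}\label{cap}
\sum_{n,i}(f_n-f_{n-e_i})^2+s^2\sum_nf_n^2\le
\begin{cases}Cs,&j=1,\\ C/\ln(e/s),&j=2.\end{cases}
\end{equation}
For $j=1$ this is immediate. For $j=2$, note that $x\mapsto\ln\{1+(sx)^{-2}\}$ has derivative $-2/\{x(1+s^2x^2)\}$. Then sum over annuli, using
\[
\sum_{x\ge1}\frac1{x(1+s^2x^2)^2}\le C\ln(e/s),\qquad s^2\sum_{x\ge1}x\ln^2\{1+(sx)^{-2}\}\le C.
\]

(i) Take $s=r$ and $\Pi=\sum_nf_n^2[\vartheta_n]$, where $\vartheta_n=\theta'+(0,\alpha n)$. These points have $\mu=0$, so they are concordant. The points $\vartheta_n$ and $\vartheta_{n-e_i}+b_i$ differ only in the first coordinate, by $\pm r\alpha$. Their squared Mahalanobis distance is $d^2=r^2\alpha^2/(1-r^2)$. On $\{\psi_i=1\}$, pair the corresponding terms of $p_\Pi$ and $q_\Pi$, and use $(\sum x_n)^2/\sum y_n\le\sum x_n^2/y_n$. Integrating each resulting term over the whole space gives
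\[
\mathcal I(\Pi)\le\sum_{n,i}\frac{(f_n^2-f_{n-e_i}^2)^2+f_n^4(e^{d^2}-1)}{f_{n-e_i}^2}.
\]
By (\ref{cap}), this is at most $C\lambda_j$.

(ii) Use the points $\vartheta_n=n_1b_1+n_2b_2$ instead. They satisfy $\mu=\rho\nu$, so they are concordant. The last display now holds with $d=0$. Let $s\to0$.
\end{proof}

\begin{theorem}\label{upper}
(i) If $\rho\ge0$, then $\Gamma_1=\Gamma_2=0$. That is, $\delta_{N,2}$ is admissible on $\Theta_C$.

(ii) If $-1<\rho<0$ and $0\le\mu,\nu\le M$, then
$\Gamma_j(\theta)\le C\{\lambda_j+\sqrt{\lambda_j}\,\mu(\mu+\nu)\}$ for $j=1,2$.
\end{theorem}

\begin{proof}
Let $G_g\ge0$ on $\Theta_C$.

(i) Take $\Pi$ from Lemma \ref{priors}(ii). For $h>0$ and $\theta\in\Theta_C$, Lemma \ref{bayes} gives
\[
G_g(\theta)\le\mathcal I(h\Pi+[\theta])\le2h\,\mathcal I(\Pi)+\frac2h\int\frac{(p_\theta-q_\theta)^2}{q_0}.
\]
The last integral is finite. Let $\mathcal I(\Pi)\to0$ and then $h\to\infty$.

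(ii) Since $\Gamma_j\le2\alpha^2$, we may assume $r\le1/2$. By invariance we may also assume $\nu_1+\nu_2=0$. Let $\theta'$ be $\theta$ with its first coordinate replaced by $0$. Adding the measures of Lemma \ref{priors}(i) for $\theta'$ and $-\theta'$ gives $\Pi\ge[\theta']+[-\theta']$ with $\mathcal I(\Pi)\le C\lambda_j$. For $h\ge2$ put
\[
\Pi_h=h\Pi+[\theta]+[-\theta]-[\theta']-[-\theta']\ \ge\ \tfrac h2\Pi+[\theta].
\]
Consider the map $F(\vartheta)=(p_\vartheta-q_\vartheta+p_{-\vartheta}-q_{-\vartheta})/\sqrt{q_{\theta'}}$ into $L^2$. By Lemma \ref{bayes},
\[
G_g(\theta)\le\mathcal I(\Pi_h)\le4h\,\mathcal I(\Pi)+\frac4h\|F(\theta)-F(\theta')\|^2 .
\]
The covariance matrix of $Z$ is uniformly nonsingular for $r\le1/2$. Differentiating the normal densities therefore shows that the second derivatives of $F$ are bounded on bounded sets, uniformly in $r$. As $F$ is even, its derivative at $\vartheta$ has norm at most $C|\vartheta|$ there. Hence $\|F(\theta)-F(\theta')\|\le C\mu(\mu+\nu)$. The choice $h=2+\mu(\mu+\nu)/\sqrt{\lambda_j}$ completes the proof.
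\end{proof}

The next theorem is the upper bound in (\ref{main2}), because $\beta/\nu=|a|\sigma_{yy}/\theta_y$ and $r\beta/\mu=|a\sigma_{xy}|/\theta_x$.

\begin{theorem}\label{farupper}
Fix $\alpha$ and $\rho<0$. As $\min(\mu,\nu)\to\infty$,
\[
\Gamma_1(\theta)\le\Gamma_2(\theta)\le(2+o(1))\,\beta\,(1/\nu+r/\mu).
\]
\end{theorem}

\begin{proof}
Constants may here depend on $r$. Let $G_g\ge0$ on $\Theta_C$. The points $\theta_n=\theta+nb_1$ are concordant for $-N_-\le n\le N_+$, where $N_-,N_+$ are $\lfloor\nu/\beta\rfloor$ and $N_0=\lfloor\mu/(r\beta)\rfloor$ in some order. For these $n$, the numbers $x_n=E_{\theta_n}[\psi_1g]$ are bounded by Lemma \ref{gain}.

The part of the gain at $\theta_n$ coming from $\{\psi_2=1\}$ is at most
\[
\varepsilon_n=E_{\theta_n}[\psi_2\ell(\xi_2)]\le C\,\Phi(nr\alpha-\mu)^{1/2}.
\]
Applying Jensen's inequality to the other part of (\ref{G}) gives
\[
G_g(\theta_n)\le x_n-(e^{x_{n+1}}-1)+\varepsilon_n,\qquad -N_-<n<N_+ .
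\]
Multiply by $t_n=(1-n/N_+)^2$ for $n\ge0$ and by $t_n=(1+n/N_-)^2$ for $n<0$, and sum. Collecting the terms containing each $x_n$ and using (\ref{K}), we obtain
\[
G_g(\theta)\le\sum_{n=-N_-+2}^{N_+-1}\mathcal K(t_n,t_{n-1})+\sum_nt_n\varepsilon_n+C(N_-^{-2}+N_+^{-2}).
\]
The function $\mathcal K$ is homogeneous of degree one, and $\mathcal K(m^2,(m\pm1)^2)\to2$ as $m\to\infty$. So the first sum is $(2+o(1))(1/N_-+1/N_+)$. A point $m$ steps from the end determined by $N_0$ has $t_n\le(m/N_0)^2$ and $\varepsilon_n\le C\Phi(-mr\beta)^{1/2}$. So the second sum is $O(N_0^{-2})$.
\end{proof}

\section{Improved Estimators Attaining the Bounds}

In this section $\rho<0$. We first give an estimator in closed form, and then use it to build estimators matching Theorems \ref{upper} and \ref{farupper}.

\subsection*{Improved estimator 1: switching between two constants}

Put $\gamma=2\Phi(-r\alpha)$ and, for $K\ge0$, $\gamma_K=\Phi(K-\alpha)/\Phi(K)$.

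\begin{lemma}\label{switch}
Let $g=-(\ln\gamma)\mathbf 1\{D<K\}$. For $\mu,\nu\ge0$,
\[
G_g(\theta)\ge(\gamma-1-\ln\gamma)\,P_\theta(D<K)+(\gamma-\gamma_K)(\gamma^{-1}-1)\,P_\theta(U>0,V<K).
\]
\end{lemma}

\begin{proof}
Let $A_1=\{U>0,V<K\}$ and $A_2=\{U\le0,V>-K\}$. By (\ref{G}),
\[
G_g(\theta)=\sum_i\{-(\ln\gamma)P_\theta(A_i)-(\gamma^{-1}-1)P_{\theta+b_i}(A_i)\}.
\]
Suppose $\alpha>0$. By log-concavity, $\Phi(x-t)/\Phi(x)$ increases in $x$ for each $t>0$.

The variable $W=U+rV$ is independent of $V$, and the shift $b_1$ does not change its law. With $Q=\min(K,W/r)-\nu\le K$, we get
\[
P_{\theta+b_1}(A_1)=E_\theta\Phi(Q-\alpha)\le\gamma_KE_\theta\Phi(Q)=\gamma_KP_\theta(A_1).
\]
The variable $W'=V+rU$ is independent of $U$. The shift $b_2$ lowers its mean by $(1-r^2)\alpha$ and raises $\mu$ by $r\alpha$. With $Q'=\min\{0,(W'+K)/r\}-\mu\le0$, we get
\[
P_{\theta+b_2}(A_2)\le E_\theta\Phi(Q'-r\alpha)\le\gamma E_\theta\Phi(Q')=\gamma P_\theta(A_2).
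\]
Substitution proves the claim. For $\alpha<0$ the inequalities in the last two displays are reversed. Then $\gamma^{-1}-1$ is negative, so the same bound follows.
\end{proof}

\begin{theorem}\label{simple}
Let $\rho<0$, and put
\[
d_0=-\frac{a\sigma_{yy}}2,\qquad d_1=d_0-\frac1a\ln\left\{2\Phi\left(\frac{a\sigma_{xy}}{\sqrt{2\sigma_{xx}}}\right)\right\}.
\]
Then the estimator
\[
\delta_S=\begin{cases}Y_{[2]}+d_0,&\text{if }Y_{[2]}\ge Y_{[1]},\\ Y_{[2]}+d_1,&\text{if }Y_{[2]}<Y_{[1]}\end{cases}
\]
has strictly smaller risk than $\delta_{N,2}$ at every point of $\Theta_C$.
\end{theorem}

\begin{proof}
Take $K=0$ in Lemma \ref{switch}. Both $\gamma-\gamma_0$ and $\gamma^{-1}-1$ have the sign of $\alpha$, and $\gamma-1-\ln\gamma>0$.
\end{proof}

\begin{remark}
The numbers $d_0,d_1$ are those of Theorem 2 of Arshad et al.\ (2019). They are the endpoints of the interval of constants $d$ for which $Y_{[2]}+d$ is admissible among estimators of that form.
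\end{remark}

\subsection*{Improved estimator 2: the optimal order in $\rho$}

Define
\[
w_1(t)=1,\qquad w_2(t)=e^{\beta t/8}\mathbf 1\{t\le-2\beta\},\qquad
J_j(\theta)=P_\theta(|V|\le\beta)\,E_\theta w_j(T).
\]
The next lemma produces a gain of order $\lambda_j$. That gain will then pay for the quadratic cost of a correction of size $\sqrt{\lambda_j}$.

\begin{lemma}\label{base}
There is $r_0\in(0,1/2]$, depending only on $\alpha$, with the following property. For $r\le r_0$ and $j=1,2$ there is a bounded permutation invariant $g_j^0$, equivariant if $j=1$, such that
\[
G_{g_j^0}(\theta)\ge c\lambda_jJ_j(\theta)\qquad\text{whenever }\mu,\nu\ge0.
\]
\end{lemma}

\begin{proof}
Let $g_1^0$ be the function of Lemma \ref{switch} with $K=\beta$. As $r\to0$ we have $1-\gamma\sim\sqrt{2/\pi}\,r\alpha$, while $1-\gamma_\beta$ is a nonzero constant with the sign of $\alpha$. By (\ref{cond}), $P_\theta(U>0\mid V)\ge\Phi(-\beta)$ when $|V|\le\beta$. Hence, for small $r$,
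\begin{equation}\label{g1}
G_{g_1^0}(\theta)\ge c\,\{r^2P_\theta(D<0)+rP_\theta(|V|\le\beta)\}.
\end{equation}
This settles $j=1$.

For $j=2$ write $\lambda=\lambda_2$, and take $r$ so small that $2r\le\lambda<1/3$. For $0<\epsilon\le1/72$ put $\Lambda_0=0$ and, for $N\ge1$,
\[
\Lambda_N=\epsilon\bigl[\lambda(2-1/N)+\lambda^2\ln N-r^2N^2\bigr]_+,\qquad c_N=\frac{\Lambda_N}{N(N+1)}.
\]
The expression in brackets is concave in $N$, at least $\lambda/2$ on $[1,r^{-1/2}]$, and negative at $1/r$. Thus $\Lambda_N\le3\epsilon\lambda$. Moreover, there is $N^*>r^{-1/2}$ such that $\Lambda_N>0$ exactly for $1\le N<N^*$. For $1\le N\le N^*$,
\begin{equation}\label{incr}
\frac{\Lambda_N-\Lambda_{N-1}}N\ge\epsilon\left(\frac{\lambda}{2N^3}+\frac{\lambda^2}{2N^2}-2r^2\right).
\end{equation}

Put $k(m,n)=m\,c_{\max(m,n)}$ for integers $m,n\ge1$, and $k(m,n)=0$ otherwise. Now let $m$ and $n$ be the values of $\lceil-V_i/\beta\rceil$ for the selected and the other population. Define
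\[
g=k(m,n)\ \text{ if }\alpha>0,\qquad g=-k(m-1,n)\ \text{ if }\alpha<0 .
\]
The shift $b_i$ lowers $\lceil-V_i/\beta\rceil$ by $\sgn\alpha$. Since $\rho<0$, the difference $\psi_i(z)-\psi_i(z+b_i)$ is zero or has the sign of $\alpha$. The same is true of $e^g-1$. Using these facts in (\ref{G}), with $e^x-1\le x+x^2$ for $|x|\le1$, we get $G_g(\theta)\ge E_\theta\Delta$, where
\[
\Delta=k(m,n)-k(m-1,n)-\max\{k(m,n),k(m-1,n)\}^2 .
\]
Here $\Delta=0$ unless $m,n\ge1$ and $N=\max(m,n)\le N^*$. In that case
\begin{equation}\label{Delta}
\Delta\ge\begin{cases}
c_N(1-3\epsilon\lambda),&m\le n,\\[1mm]
-c_N+(\Lambda_N-\Lambda_{N-1})/N-9\epsilon^2\lambda^2/N^2,&m>n .
\end{cases}
\end{equation}

We next compare $P_N^+=P_\theta(1\le m\le n=N)$ with $P_N^-=P_\theta(1\le n<m=N)$. By (\ref{cond}), the density of $D$ at $v>0$ is
\[
\phi(v-\nu)\Phi\Bigl(\frac{\mu+r\nu-rv}{\sqrt{1-r^2}}\Bigr)+\phi(v+\nu)\Phi\Bigl(\frac{-\mu-r\nu-rv}{\sqrt{1-r^2}}\Bigr)
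\ge\frac{1-rv}2\{\phi(v-\nu)+\phi(v+\nu)\}.
\]
The inequality uses $\phi(v-\nu)\ge\phi(v+\nu)$, $\mu+r\nu\ge0$ and $\phi(0)/\sqrt{1-r^2}\le1/2$. Therefore $P_\theta(D>0\mid|V|,T)\ge(1-r|V|)/2$. The event $\{m,n\ge1,\ \max(m,n)=N\}$ is determined by $(|V|,T)$ and implies $|V|\le\beta N$. Also, $D\ge0$ implies $m\le n$. It follows that
\[
P_N^+\ge(1-2r\beta N)P_N^- .
\]

From the first line of (\ref{Delta}) set aside $c_NP_N^+/(16N)$, and apply this comparison to the rest. By (\ref{incr}) and $c_N\le3\epsilon\lambda/N^2$, the total coefficient of $P_N^-$ is at least
\[
\epsilon\left(\frac\lambda{2N^3}+\frac{\lambda^2}{2N^2}-2r^2-\frac{18\epsilon\lambda^2}{N^2}-\frac{3\lambda}{16N^3}-\frac{6\beta r\lambda}N\right)
\ge\epsilon\left(\frac\lambda{4N^3}-(2+36\beta^2)r^2\right).
\]
Here we used $6\beta r\lambda/N\le\lambda^2/(4N^2)+36\beta^2r^2$. Since $c_N\ge\epsilon\lambda/(4N^2)$ for $N\le r^{-1/2}$,
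\[
G_g(\theta)\ge\frac{\epsilon\lambda}{64}\sum_{N\le r^{-1/2}}\frac{P_N^++P_N^-}{N^3}-\epsilon(2+36\beta^2)r^2P_\theta(D<0).
\]
Fix $\epsilon$ so small that (\ref{g1}) absorbs the negative term, and put $g_2^0=(g+g_1^0)/2$. By concavity,
\[
G_{g_2^0}(\theta)\ge c\lambda\sum_{N\le r^{-1/2}}\frac{P_N^++P_N^-}{N^3}+c\,rP_\theta(|V|\le\beta).
\]
On $\{|V|\le\beta,\ T\le-2\beta\}$ we have $m,n\ge1$ and $N\le1+|T|/\beta$, so $w_2(T)\le CN^{-3}$. If also $N>r^{-1/2}$, then $\lambda w_2(T)\le Cr$. Hence the right side is at least $c\lambda J_2(\theta)$.
\end{proof}

\begin{theorem}\label{lower}
For $-1<\rho<0$ and $j=1,2$ there is $g_j$, equivariant if $j=1$, with $G_{g_j}\ge0$ on $\Theta_C$ and with the following property. For every $M$,
\[
G_{g_j}(\theta)\ge c\{\lambda_j+\sqrt{\lambda_j}\,\mu(\mu+\nu)\}
\]
whenever $0\le\mu,\nu\le M$ and, if $j=2$, $|\nu_1+\nu_2|\le M$. Consequently (\ref{main1}) holds.
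\end{theorem}

\begin{proof}
For $r>r_0$ use $\delta_S$. By (\ref{cond}), $P_\theta(D<0)\ge\Phi(-\nu)/2$. So Lemma \ref{switch} bounds its gain below by a positive constant for $\nu\le M$, which suffices.

Let $r\le r_0$. Put $\alpha^-=\max(-\alpha,0)$, $u_0=\Phi^{-1}(3/4)$ and
\[
f=\sgn(\alpha)\,\sgn(|U|-u_0)\,\mathbf 1\{0\le D+\alpha^-\le\beta/4\}\,w_j(T+\alpha^-).
\]
We shall take
\[
g_j=\tfrac12\bigl(g_j^0+\epsilon\sqrt{\lambda_j}\,f\bigr)
\]
with a small $\epsilon>0$ depending only on $\alpha$.

Let $\omega_0=E_\theta w_j(T)$ and $\omega_1=E_\theta w_j(T+\beta)$, and note that $\omega_1\le e^{\beta^2/8}\omega_0$. Define
\[
B(y)=\int_0^\infty\sgn(u-u_0)\phi(u-y)\,du,\qquad
A(y)=\int_0^{\beta/4}\{\omega_0\phi(y-x)-\omega_1\phi(y+\beta-x)\}\,dx .
\]
Put $\mu'=\mu+r\nu$. The function $f$ vanishes unless $|V|\le\beta$. For such $V$, the law (\ref{cond}) is within $Cr$ of $N(\mu',1)$ in total variation, uniformly in $\theta$. Conditioning on $(V,T)$ therefore gives, for either sign of $\alpha$,
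\[
\int f(p_\theta-q_\theta)=B(\mu')A(\nu)+B(-\mu')A(-\nu)+O(rJ_j(\theta)),\qquad \int f^2q_\theta\le CJ_j(\theta).
\]
Write the main term as
\[
\Psi(\theta)=\{B(\mu')+B(-\mu')\}\,A(\nu)+\{-B(-\mu')\}\,\{A(\nu)-A(-\nu)\}.
\]

We check its four factors. Since $B(0)=0$, for $y\ge0$ we have
\begin{align*}
-B(-y)&=e^{-y^2/2}\int_0^\infty|e^{-yu}-e^{-yu_0}|\,\phi(u)\,du,\\
B(y)+B(-y)&=2e^{-y^2/2}\int_0^\infty|\cosh yu-\cosh yu_0|\,\phi(u)\,du .
\end{align*}
For $\nu\ge0$ and $0\le x\le\beta/4$ we have $\phi(\nu+\beta-x)\le e^{-\beta^2/4}\phi(\nu-x)$ and $\phi(\beta-x+\nu)\le\phi(\beta-x-\nu)$. Hence
\begin{align*}
A(\nu)&\ge(1-e^{-\beta^2/8})\,\omega_0\int_0^{\beta/4}\phi(\nu-x)\,dx,\\
A(\nu)-A(-\nu)&\ge\omega_0\int_0^{\beta/4}\{\phi(\nu-x)-\phi(\nu+x)\}\,dx .
\end{align*}
Thus $\Psi\ge0$ for all $\mu,\nu\ge0$. On the bounded set in the statement, the four factors are at least $c\mu'^2$, $c$, $c\mu'$ and $c\nu$, in the order in which they appear in $\Psi$. So $\Psi\ge c\mu(\mu+\nu)$ there, and also $J_j\ge c$.

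By (\ref{G}), $G_{sf}\ge s\Psi-C(sr+s^2)J_j$ for $0<s\le1$. Take $s=\epsilon\sqrt{\lambda_j}$, and note that $r\le\lambda_j\le1$. For small $\epsilon$, Lemma \ref{base} and concavity give
\[
G_{g_j}\ge c\bigl(\lambda_jJ_j+\sqrt{\lambda_j}\,\Psi\bigr)\qquad\text{for all }\mu,\nu\ge0 .
\]
This proves the claims about $g_j$. As $\Gamma_2$ does not depend on $\nu_1+\nu_2$, (\ref{main1}) follows from Theorem \ref{upper}.
\end{proof}

\subsection*{Improved estimator 3: the optimal constant for well separated means}

From here to the end of the section $r$ is fixed, and constants may depend on it. For $z=(u,v)$ put $z'=(u-r\beta,v+\beta)$. Put $z^*=z'$ if $\alpha>0$, and $z^*=z$ if $\alpha<0$.

Let $k(u,v)$ be a bounded function that vanishes for $u\le0$. It defines an equivariant estimator: at $z=(|U|,D)$, take $g=k(z)$ if $\alpha>0$ and $g=-k(z')$ if $\alpha<0$. By (\ref{G}),
\begin{equation}\label{flux}
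G_g(\theta)=E_\theta\Delta_k(|U|,D),\qquad \Delta_k(z)=k(z)-k(z')-\ell\bigl(\sgn(\alpha)k(z^*)\bigr).
\end{equation}
For large $K$ let
\[
h_1(z)=\frac{2\beta}{K+v_+},\qquad h_2(z)=\frac{2r\beta}{K+u_+},\qquad H=h_1+h_2 .
\]
For $v\ge0$ and for $u>r\beta$, respectively,
\begin{equation}\label{ric}
h_1(z)-h_1(z')=\bigl(\tfrac12+O(K^{-1})\bigr)h_1(z)^2,\qquad
h_2(z')-h_2(z)=\bigl(\tfrac12+O(K^{-1})\bigr)h_2(z)^2 .
\end{equation}

\begin{lemma}\label{back}
Put $H_0=(1+\mu)^{-2}+(1+\nu)^{-2}$. There is a bounded equivariant $\bar g$ with $G_{\bar g}\ge cH_0$ for all $\mu,\nu\ge0$.
\end{lemma}

\begin{proof}
For $k=\frac12h_1\mathbf 1\{u>0\}$ and large $K$, (\ref{ric}) gives $\Delta_k\ge h_1^2/10$ when $u>r\beta$ and $v\ge0$. Also $\Delta_k\ge0$ when $0<u\le r\beta$, and $\Delta_k\ge-CK^{-2}$ when $v<0$. For $k=-\frac12h_2\mathbf 1\{u>0\}$ we get $\Delta_k\ge h_2^2/10$ when $u>r\beta$, and $\Delta_k\ge-C/K$ otherwise.

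The event $\{r\beta<U-\mu<r\beta+1,\ 0<V-\nu<1\}$ has a fixed positive probability. So the gains of these two estimators and of $\delta_S$ add up to at least
\[
c\{(K+\nu)^{-2}+(K+\mu)^{-2}\}+(c-CK^{-2})P_\theta(D<0)-CK^{-1}\Phi(r\beta-\mu).
\]
Given $U=u<0$, the variable $V$ has positive mean. Hence $P_\theta(D<0)\ge\Phi(-\mu)/2$. Moreover, uniformly in $\mu\ge0$,
\[
K^{-1}\Phi(r\beta-\mu)=o\bigl(\Phi(-\mu)+(K+\mu)^{-2}\bigr)\qquad\text{as }K\to\infty .
\]
For $\mu\le(\ln K)^{3/4}$ this follows from $\Phi(r\beta-\mu)\le Ce^{r\beta\mu}\Phi(-\mu)$. For larger $\mu$ it follows from the normal tail bound. Fix a large $K$ and average the three estimators.
\end{proof}

\begin{theorem}\label{farlower}
Fix $\alpha$ and $\rho<0$. As $\min(\mu,\nu)\to\infty$,
\[
\Gamma_1(\theta)\ge(2-o(1))\,\beta\,(1/\nu+r/\mu).
\]
Consequently (\ref{main2}) holds.
\end{theorem}

\begin{proof}
Fix $0<\eta<1/2$, and let constants depend on $\eta$. Choose a Schwartz probability density $\kappa$ with compactly supported Fourier transform and $\int_0^\beta\kappa\ge1-\eta$. To obtain one, normalize, rescale and translate the squared modulus of the Fourier transform of a smooth bump function. Dividing Fourier transforms gives $\kappa=\phi*\kappa_1$, where $\kappa_1$ is a real Schwartz function with integral one. Put
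\[
\varrho(x)=\frac1{1+x^2},\qquad
\tau(x)=\int_{-\infty}^x\Bigl\{(1-\eta)\kappa_1+\frac\eta\pi\varrho\Bigr\},\qquad
\zeta(x)=\tau(x+\beta)-\tau(x).
\]
The function $\tau$ is bounded and lies in $(0,1)$ for large $|x|$. Therefore
\begin{equation}\label{tau}
|\zeta|\le C\varrho,\qquad \tau(\tau-1)\le C\varrho,\qquad \phi*\zeta\ge c\varrho,\qquad(\phi*\zeta)(0)\ge1-2\eta .
\end{equation}

Let $(\mu_0,\nu_0)$ be the point at which we wish to gain. Apply (\ref{flux}) to
\[
k(z)=\bigl[\{1-\tau(v-\nu_0)\}h_1(z)-\tau(v-\nu_0)h_2(z)\bigr]\mathbf 1\{u>0\}.
\]
The constants below do not depend on $K$ or $\nu_0$. In the next two displays, $\tau,\zeta,\varrho$ are evaluated at $v-\nu_0$, and $h_i,H$ at $z$ unless shown otherwise. For $u>r\beta$ and $v\ge0$, (\ref{ric}) and (\ref{tau}) give
\begin{align*}
k(z)-k(z')&=\zeta H(z')+\tfrac12\{(1-\tau)h_1^2+\tau h_2^2\}+O(H^2/K),\\
\ell(\pm k(z^*))&\le\tfrac12\{(1-\tau)h_1^2+\tau h_2^2\}+C\varrho H^2+CH^2/K .
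\end{align*}
The second line uses the identity $\{(1-t)h_1-th_2\}^2=(1-t)h_1^2+th_2^2+t(t-1)H^2$. As $H\le C/K$, we obtain
\[
\Delta_k(z)\ge\zeta H-CK^{-1}(\varrho H+H^2).
\]
Both sides are $O(1/K)$ on the whole plane. The event $\{U>r\beta,V\ge0\}$ fails with probability at most $CH_0$, and on it $(|U|,D)=(U,V)$. For $\theta=(\mu,\nu)$ with $\mu,\nu\ge0$ we also have
\[
|H(z)/H(\theta)-1|\le|z-\theta|/K,\qquad \varrho(v-\nu_0)\le2\varrho(\nu-\nu_0)\{1+(v-\nu)^2\}.
\]
Taking expectations yields
\[
G_g(\theta)\ge H(\theta)\bigl\{(\phi*\zeta)(\nu-\nu_0)-CK^{-1}\varrho(\nu-\nu_0)\bigr\}-CK^{-1}H_0 .
\]
For large $K$ the expression in braces is nonnegative, by (\ref{tau}). Replace $g$ by $(1-t)g+t\bar g$, where $t=C'/K$ and $C'$ is a large constant. By Lemma \ref{back} and concavity, the last term is absorbed. The resulting estimator has nonnegative gain on $\Theta_C$, and its gain at $(\mu_0,\nu_0)$ is at least
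\[
\Bigl(1-\frac{C'}K\Bigr)\Bigl(1-2\eta-\frac CK\Bigr)\left(\frac{2\beta}{K+\nu_0}+\frac{2r\beta}{K+\mu_0}\right).
\]
Let $\min(\mu_0,\nu_0)\to\infty$, then $K\to\infty$, and then $\eta\to0$.
\end{proof}

\section{Risk Comparisons with the Truncated Estimator}

In this section we compare the largest gains with the gain of $\delta_T$.

\begin{theorem}\label{trunc}
Let $\rho<0$. Then $G_{g_T}(\theta)\le C\rho^2$ for $0\le\mu,\nu\le M$. For all $\mu,\nu\ge0$,
\[
G_{g_T}(\theta)\le C\{\Phi(-\mu)+\Phi(\beta-\nu)\}^{1/2}.
\]
\end{theorem}

\begin{proof}
For the first bound we may assume $r\le1/2$. By (\ref{gT}), $|g_T|\le\beta r(|U|+\beta)$. Given $U$, the function $g_T$ vanishes outside an interval of values of $V$ of length at most $r(|U|+\beta)$. The conditional density of $V$ is bounded, so $\int|g_T|(p_\theta+q_\theta)\le Cr^2$. Now use (\ref{G}) and $1-e^x\le|x|$.

For the second bound, $g_T\ne0$ implies $D\le\beta$. So the gain is at most $E_\theta[\ell(\xi)\mathbf 1\{D\le\beta\}]$, and the Cauchy--Schwarz inequality applies.
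\end{proof}

The following table collects the results for fixed $\alpha$. The first two columns give orders at a fixed concordant point. The last column is for fixed $\rho<0$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Gain&$\rho\uparrow0$, $\theta_x=0$&$\rho\uparrow0$, $\theta_x>0$&$\min(\theta_x,\theta_y)\to\infty$\\
\hline
$\delta_T$&$O(\rho^2)$&$O(\rho^2)$&$O(e^{-c\min(\mu,\nu)^2})$\\
Largest in $\mathcal Q_c$&$\asymp|\rho|$&$\asymp|\rho|^{1/2}$&$\sim2|a|(\sigma_{yy}/\theta_y+|\sigma_{xy}|/\theta_x)$\\
Largest overall&$\asymp1/\ln(1/|\rho|)$&$\asymp1/\sqrt{\ln(1/|\rho|)}$&$\sim2|a|(\sigma_{yy}/\theta_y+|\sigma_{xy}|/\theta_x)$\\
\hline
\end{tabular}
\end{center}

We draw the following conclusions for concordant means.
\begin{itemize}
\item[(1)] For $\rho\ge0$, the failure of truncation to improve $\delta_{N,2}$ is unavoidable.
\item[(2)] As $\rho\uparrow0$, truncation obtains a vanishing fraction of the available gain. By Lemma \ref{switch}, the closed form estimator $\delta_S$ already gains at least order $|\rho|$ at each point. For each $\rho<0$, one equivariant estimator attains the best equivariant order on all bounded sets.
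\item[(3)] As $\rho\uparrow0$, dropping equivariance permits a much larger gain near a location chosen in advance. For well separated means it brings no first order advantage.
\end{itemize}
The constants in (\ref{main1}) have not been determined, and the estimators of Theorem \ref{lower} are not tuned for practical use. The constant in (\ref{main2}) is exact, but the estimators that approach it depend on the point at which the gain is sought.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Arshad, M., Abdalghani, O. and Meena, K. R. (2019). Estimation after selection from bivariate normal population using LINEX loss function. arXiv:1911.05422.
\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
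\item Brewster, J. F. and Zidek, J. V. (1974). Improving on equivariant estimators. \emph{Ann. Statist.} 2, 21--38.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\item Cohen, A. and Sackrowitz, H. B. (1982). Estimating the mean of the selected population. In \emph{Statistical Decision Theory and Related Topics III}, Vol.~1. Academic Press, New York.
\item Dahiya, R. C. (1974). Estimation of the mean of the selected population. \emph{J. Amer. Statist. Assoc.} 69, 226--230.
\item Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 13--22.
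\item Johnstone, I. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. \emph{Ann. Statist.} 12, 1173--1198.
\item Masihuddin and Misra, N. (2022). Estimation of the selected treatment mean in two-stage drop-the-losers design. arXiv:2209.08567.
\item Misra, N. and van der Meulen, E. C. (2003). On estimating the mean of the selected normal population under the LINEX loss function. \emph{Metrika} 58, 173--183.
\item Mohammadi, Z. and Towhidi, M. (2017). Estimating the parameters of a selected bivariate normal population. \emph{Statist. Probab. Lett.} 122, 205--210.
\item Parsian, A. and Farsipour, N. S. (1999). Estimation of the mean of the selected population under asymmetric loss function. \emph{Metrika} 50, 89--107.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. \emph{J. Amer. Statist. Assoc.} 81, 446--451.
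\end{list}

\end{document}
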